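\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the stability of file-sharing systems\\ with committed peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random-contact file-sharing systems with one seed, $K\ge2$ chunks and non-altruistic peers who all make contacts at the same rate. A peer is \emph{committed} if it chooses which chunks it will accept only on arrival and after a download. For every finite-state protocol of this kind whose decisions depend in a Lipschitz way on the population, we find the threshold arrival rate for the mean emptying time to be linear in the initial population. Below the threshold the system is stable. When each peer follows a random partial order drawn on arrival, the threshold is explicit and separates stability from transience. It follows that the Deterministic First Chunk, Deterministic Last Chunk and Delayed Friedman systems, with uniform random choices, are stable for every $K$ and every arrival rate. This disproves a conjecture of Norros, Reittu and Eirola. Equal contact rates matter: if newcomers search at less than half speed, the two-chunk Delayed Friedman system is transient at high load, although no chunk stays rare. We also prove global stability of the large system limit of the two-chunk Delayed Friedman system with equal rates, and show that stability of a large system limit is neither necessary nor sufficient for stochastic stability.
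\end{abstract}

\section{Introduction}\label{intro}

A file, cut into $K$ chunks, is held by one permanent node, the seed. Peers arrive empty at rate $\lambda$, collect chunks by contacting each other and the seed at random, and leave when their collection is complete. Since every peer also uploads, one might hope that any $\lambda$ can be carried. This is false if peers accept every useful chunk. One chunk becomes rare, a growing club of peers waits for it, and the throughput falls to the upload rate of the seed. Norros, Reittu and Eirola \cite{NRE} proved this for two chunks. Hajek and Zhu \cite{HZ} proved it in general and named it the missing piece syndrome.

Two kinds of remedy have been analysed. The first adds resources: peers are given chunks on arrival \cite{MV,ZH}, or stay after finishing \cite{LRS,ZH}. In this setting Zhu and Hajek \cite{ZH} found the stability region for peers who never refuse a useful chunk. The second remedy blocks transfers of chunks that look too common. Examples are the Enforced Friedman and common chunk rules \cite{NRE,OAN}, group suppression \cite{BW} and mode suppression \cite{RPS,KMS}. These protocols keep consulting the state of the swarm, and their stability has been studied one protocol at a time.

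There is an older and simpler idea: a peer decides what it will accept next, and waits. In the Deterministic Last Chunk system \cite{NPR} it picks in advance a random chunk to be downloaded last. In the Deterministic First Chunk system it picks one to be downloaded first. In the Delayed Friedman system it looks at one other peer and starts with a chunk which that peer lacks. These rules were assessed in \cite{NRE} through their deterministic large system limits. The two-chunk First Chunk system was conjectured to be unstable, and the Last Chunk system with $K\ge3$ was left open. For the Delayed Friedman system, only local stability of the two-chunk limit was proved. Both \cite{NRE} and \cite{OAN} point out that it is not known how stability of such a limit relates to that of the Markov process.

We call such peers \emph{committed}, and ask which arrival rates a committed protocol can sustain. Suppose that almost everybody waits for chunk $i$, and let $m$ be the composition of this crowd. Let $r_i(m)$ be the mean number of copies of $i$ that a peer uploads between getting $i$ and leaving. If all peers can be contacted, the throughput is $1/(1-r_i(m))$, while $m$ evolves like the contents of an urn. Theorem \ref{main} shows that the smallest long-run average of this throughput along urn trajectories is the threshold for emptying the system in linear time. It has the following consequences and complements.
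\begin{enumerate}
\item[(i)] If each peer follows a random partial order, with an arbitrary distribution, we obtain the exact boundary between stability and transience.
\item[(ii)] The First Chunk, Last Chunk and Delayed Friedman systems, with uniform choices, are stable for all $K$ and $\lambda$. Thus Conjecture 3.4 of \cite{NRE} is false. The first two use no information on rarity.
\item[(iii)] With unequal contact rates, a two-chunk system can be transient through growing oscillations, with no permanently missing piece.
\item[(iv)] The two-chunk Delayed Friedman limit is globally asymptotically stable. In general, this property of the limit is neither necessary nor sufficient for stochastic stability.
\end{enumerate}

Item (iii) shows where the difficulty lies. Peers who refuse chunks form a reservoir, and its sudden release can create a larger club waiting for another chunk. This resembles the instability found by Rybko and Stolyar \cite{RS} in queueing networks. So it is not enough to check that each club dissolves. The key observation, Lemma \ref{urnlemma}, is that with equal contact rates the whole crowd drains before $r_i$ can reach one.

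Counting the copies of a rare chunk as a branching process with immigration is due to \cite{LRS,HZ,ZH}. We combine this with the differential equation of an urn \cite{Pem}, perturbed test functions \cite{Kus} and a state-dependent Foster criterion \cite{MT}. For chemical reaction networks, discrepancies between deterministic and stochastic stability were found in \cite{AM,AC}.

Section \ref{prelisec} defines committed protocols. Section \ref{modelsec} proves the general theorem and then treats particular systems in turn. Section \ref{conclsec} discusses what remains open.

\section{Definitions and preliminaries}\label{prelisec}

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. Peers have types in a finite set $\cC$. A peer of type $c$ \emph{holds} a set $H_c\subsetneq[K]$ and \emph{wants} a non-empty set $W_c\subset[K]\setminus H_c$. Different types may have the same two sets, so a type can also carry a plan or a memory. The state is $s\in\Nat^{\cC}$, and $N=|s|$ is the number of peers, $|\cdot|$ being the $\ell^1$ norm.

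We treat two contact conventions together. With \emph{full} contacts all peers are visible, as in \cite{OAN}. With \emph{restricted} contacts only non-empty peers are visible, as in \cite{NRE}. The seed is always visible, and $R$ is the number of visible nodes, seed included. Let $\Delta$ be the simplex of distributions on $\cC$. For $m\in\Delta$, let $\nu(m)$ be the mass of the visible types and $a_j(m)$ the mass of the types holding chunk $j$.

A \emph{committed protocol} is a Markov process $(S_t)$ of the following form.
\begin{itemize}
\item[(C1)] Peers arrive at Poisson rate $\lambda>0$ and draw a type with $H_c=\emptyset$.
\item[(C2)] Each peer contacts, at Poisson rate 1, a uniformly chosen visible node, possibly itself. If that node has no wanted chunk, nothing happens. Otherwise the peer downloads one of the wanted chunks on offer. The choice may be random and may depend on the types of both parties.
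\item[(C3)] A peer of type $c$ that has downloaded $j$ leaves if it is complete. Otherwise it draws a new type holding $H_c\cup\{j\}$, from a law that may depend on $c$ and $j$ but not on the uploader.
\item[(C4)] These probabilities may also depend on $s$, though not on $\lambda$. When $\nu(s/N)>0$, each equals $g(s/N)+O(1/R)$ for some $g$ that is locally Lipschitz on $\{m\in\Delta:\nu(m)>0\}$.
\end{itemize}
Condition (C4) holds whenever decisions are based on a random sample of a fixed number of visible nodes.

From any state the system can empty through contacts with the seed. Hence the states reachable from the empty state form an irreducible class. We call the system \emph{stable} if this class is positively recurrent, and \emph{transient} if it is transient. Let $\sigma$ be the hitting time of the empty state.

Write $L$ for the generator, $T$ for the total download rate, and $M=\sum_c s_c(K-|H_c|)$ for the number of downloads still needed. A contact with the seed always succeeds, so
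\begin{equation}\label{basic}
N\le M\le KN,\qquad LM=K\lambda-T,\qquad T\ge N/R.
\end{equation}

As in \cite{NRE}, the \emph{large system limit} is the differential equation obtained by multiplying the state and $\lambda$ by $n$, dividing the drift by $n$, and letting $n\to\infty$. It is \emph{globally asymptotically stable} if all solutions starting in the open positive orthant converge to one equilibrium.

The letters $C$ and $\gamma$ denote positive constants, which may depend on the protocol and on $\lambda$ and may change from line to line. The next lemma applies to every system in this paper. Its proof is in the Appendix.

\begin{lemma}\label{mglemma}
Fix $t_1$ and let $N_0=O(n)$. Suppose that $f(S_t)$ has jumps of size $O(1)$ up to and including a stopping time $\zeta$. With probability $1-O(n^{-1/3})$,
\[
\Big|f(S_t)-f(S_0)-\int_0^tLf(S_u)\D u\Big|\le n^{2/3}\quad\text{for all }t\le\zeta\wedge nt_1.
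\]
On this event, if $f\ge0$ and $Lf\le C-\gamma f$ along the path before such a time $t$, then
\[
f(S_t)\le f(S_0)e^{-\gamma t}+O(n^{2/3}),\qquad \int_0^tf(S_u)\D u=O(f(S_0)+n).
\]
\end{lemma}

\section{Models and results}\label{modelsec}

\subsection{General committed system}\label{gensec}

Fix a chunk $i$. The types in $\cC_i=\{c:W_c=\{i\}\}$ are said to \emph{wait for $i$}. Chunks with $\cC_i=\emptyset$ are ignored below. Let $\Delta_i\subset\Delta$ consist of the distributions on $\cC_i$, and put
\[
\Delta_i^+=\{m\in\Delta_i: a_j(m)>0\text{ for all }j\ne i\}.
\]

For $m\in\Delta_i^+$, consider a \emph{test peer} in a frozen population of composition $m$ with no seed. It meets each visible type $c$ at rate $m_c/\nu(m)$ and decides with the limiting probabilities $g(m)$ of (C4). It is never offered chunk $i$. Outside $\cC_i$ it wants some $j\ne i$, so it downloads at rate at least $a_j(m)$. Therefore a test peer holding $i$ eventually leaves, and one lacking $i$ eventually enters $\cC_i$.

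Let $h_c(m)$ be the mean time until this happens, starting from type $c$. Thus $h_c=0$ on $\cC_i$ and $h_c\ge1$ elsewhere. For $i\notin H_c$, let $\varphi^c(m)\in\Delta_i$ be the law of the final type. We also define:
\begin{itemize}
\item $\varphi_i(m)\in\Delta_i$, the law of the final type of a newly arrived test peer;
\item $\tau_i(m)$, the mean remaining sojourn time of a test peer whose type is drawn from $m$ and who is then given chunk $i$. This time is zero for a peer who lacked only $i$.
\end{itemize}
All these functions are locally Lipschitz on $\Delta_i^+$. Indeed, they are computed by a finite backward recursion over $|H_c|$ in which one divides only by download rates. Put
\[
r_i=\frac{\tau_i}{\nu},\qquad U_i=\{m\in\Delta_i^+:r_i(m)<1\},\qquad
\kappa_i=\frac1{\nu(1-r_i)}\ \text{ on }U_i,
\]
and $\kappa_i=\infty$ on $\Delta_i\setminus U_i$. The \emph{urn} of chunk $i$ is the equation
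\begin{equation}\label{urn}
\frac{\D m}{\D u}=\varphi_i(m)-m,\qquad m\in U_i .
\end{equation}
Its solutions stay in $\Delta_i$, but they may leave $U_i$.

\begin{lemma}\label{urnlemma}
The function $1/\kappa_i$ is continuous on $\Delta_i$. If a solution of (\ref{urn}) leaves $U_i$ at a finite time $u^*$, then $\int_0^{u^*}\kappa_i(m(u))\D u=\infty$.
\end{lemma}
\begin{proof}
A test peer lacking $j\ne i$ needs mean time at least $\nu/a_j$ to obtain it. Hence $r_i\ge(1-a_j)/a_j$, and $a_j>1/2$ on $U_i$. So the closure of $U_i$ is a compact subset of $\Delta_i^+$. On this closure $1/\kappa_i=\nu-\tau_i$ is Lipschitz, and it vanishes outside $U_i$. This proves the continuity. Solutions have speed at most 2, so $1/\kappa_i(m(u))\le C(u^*-u)$, which proves the second claim.
\end{proof}

Define
\begin{equation}\label{threshold}
\lambda_*=\inf\ \limsup_{u\to\infty}\frac1u\int_0^u\kappa_i(m(w))\D w ,
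\end{equation}
where the infimum is over all $i$ and all solutions of (\ref{urn}) that stay in $U_i$ forever, and $\inf\emptyset=\infty$. Call $m\in\Delta$ \emph{accessible} if some sequence of states reachable from the empty state has $N\to\infty$ and $s/N\to m$.

\begin{theorem}\label{main}
Consider any committed protocol, with either contact convention.
\begin{enumerate}
\item[(a)] If $\lambda<\lambda_*$, the system is stable, and $\E_s\sigma\le C|s|$ for all $s\in\Nat^\cC$.
\item[(b)] If $\lambda>\lambda_*$, then $\sup_{s\ne0}\E_s\sigma/|s|=\infty$.
\item[(c)] If $m^*\in U_i$ is an accessible, asymptotically stable rest point of (\ref{urn}) and $\lambda>\kappa_i(m^*)$, the system is transient.
\item[(d)] Suppose that each $\varphi_i$ is a constant $m^i$, which is accessible if it lies in $U_i$. Then $\lambda_*=\min_i\kappa_i(m^i)$, and the system is stable for $\lambda<\lambda_*$ and transient for $\lambda>\lambda_*$.
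\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first deals with large states whose composition lies in none of the sets $U_i$.

\begin{lemma}\label{fast}
Let $m\in\Delta\setminus\bigcup_iU_i$. There is an integer $k$ such that the time $\theta$ of the $k$th jump satisfies $\E_sM(S_\theta)\le M(s)-1$ whenever $N$ is large enough and $s/N$ is close enough to $m$.
\end{lemma}
\begin{proof}
We first find $\Phi(s)=\sum_c\phi_cs_c$, with $\phi_c\ge0$ and $\phi_c=0$ for empty types, such that
\begin{equation}\label{phi}
\Phi\le CT,\qquad L\Phi\ge1-o(T)\qquad\text{as }N\to\infty,\ s/N\to m .
\end{equation}
Note that $T\ge1/2$ by (\ref{basic}). Let $E=\{j:a_j(m)=0\}$, and let $E'$ be the set of chunks wanted by types in the support of $m$.

If $\nu(m)=0$, then $T\ge N/R\to\infty$. If $E'\not\subset E$, then $T\ge\gamma N\to\infty$. In both cases $\Phi=0$ satisfies (\ref{phi}). So assume $\nu(m)>0$ and $E'\subset E$. Every node holding a chunk of $E'$ is contacted at rate at least $\gamma$ by peers who want that chunk. Thus there are at most $CT$ such nodes.

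Suppose $|E|\ge2$. Let $\Phi$ count the peers who hold exactly one chunk of $E$, that chunk being in $E'$. Then $\Phi\le CT$. A peer whose type is in the support of $m$ holds no chunk of $E$. When it contacts the seed, it downloads a chunk of $E'$ and stays, so $\Phi$ increases by one. Such contacts occur at total rate at least $1-o(1)$. A counted peer ceases to be counted only by downloading a second chunk of $E$, which it does at rate $o(1)$. This gives (\ref{phi}).

Suppose $E=\{i\}$. Then $m\in\Delta_i^+$ and $r_i(m)\ge1$. Let $I$ be the number of peers holding $i$, so that $I+1\le CT$. Take $\Phi=\sum_{c:\,i\in H_c}h_c(m)s_c$. The rates of each holder converge to those of the test peer, so each holder contributes $-1+o(1)$ to $L\Phi$. Peers of type $c\in\cC_i$ obtain $i$ at total rate $s_c(I+1)/R$, so the waiting peers contribute $(I+1)(r_i(m)+o(1))$. All other contributions are non-negative. Again (\ref{phi}) follows.

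Now put $b=(K+1)\lambda$ and $\psi(x)=b\Theta(1-e^{-x/\Theta})$, where $\Theta$ is a large constant. For $x\ge0$ we have $b(1-x/\Theta)\le\psi'(x)\le b$, $\psi'(x)>0$ and $|\psi''(x)|\le b/\Theta$. Since $\Phi$ changes only at downloads, Taylor's formula and (\ref{phi}) give
\[
L\psi(\Phi)\ge\psi'(\Phi)L\Phi-CT/\Theta\ge b-C'T/\Theta-o(T),
\]
with $C'$ independent of $\Theta$. Fix $\Theta\ge4C'$. For large $N$ and $s/N$ near $m$,
\[
L(M-\psi(\Phi))\le-\lambda-T/2 .
\]
The total jump rate is $\lambda+T$, so each jump lowers $M-\psi(\Phi)$ by at least $1/2$ in the mean. Take $k\ge2b\Theta+2$. In $k$ jumps, $s/N$ moves by $O(k/N)$, so the estimate holds at each of them if we start in a smaller neighbourhood with $N$ large. As $0\le\psi\le b\Theta$, the claim follows.
\end{proof}

Near $U_i$ the system moves slowly. We shall show that it follows
\begin{equation}\label{fluid}
\dot z=\lambda\varphi_i(m)-\kappa_i(m)\,m,\qquad m=z/|z|\in U_i .
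\end{equation}
Here $\lambda$ is fixed and only the population is large. So, unlike the large system limit, this equation retains the effect of the seed. In the time $\D u=\lambda\D t/|z|$, the composition $m$ solves (\ref{urn}), and
\begin{equation}\label{size}
\frac{\D}{\D u}\log|z|=1-\frac{\kappa_i(m)}{\lambda}.
\end{equation}

\begin{lemma}\label{slow}
Let $\cK\subset U_i$ be compact and $t_1>0$. Suppose that every solution of (\ref{fluid}) with $z(0)\in\cK$ exists on $[0,t_1]$. There are $C,\delta_0>0$ with the following property. If $|S_0|=n$, $z(0)\in\cK$ and $|S_0/n-z(0)|\le\delta\le\delta_0$, then with probability at least $1-Cn^{-1/3}$,
\[
\sup_{t\le t_1}|S_{nt}/n-z(t)|\le C(\delta+n^{-1/3}),
\]
and at most $Cn^{2/3}$ peers have types outside $\cC_i$ at time $nt_1$.
\end{lemma}
\begin{proof}
We may take $n$ large, and we drop the index $i$ from $\varphi_i,r_i,\kappa_i$. Let $Z$ be the part of $S$ on $\cC_i$, and let $m=Z/|Z|$. Let $I$ be the number of peers holding $i$, let $J$ be the number who neither hold $i$ nor wait for it, and put $V=I+J$. Define
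\[
\Phi=\sum_{c:\,i\in H_c}S_ch_c(m),\quad
\Psi=\sum_{c:\,i\notin H_c}S_ch_c(m),\quad
\Xi=\sum_{c:\,i\notin H_c}S_c\varphi^c(m).
\]
For $c\in\cC_i$ the coefficients do not depend on $m$, since $h_c=0$ and $\varphi^c$ is a unit vector.

The solutions from $\cK$ fill a compact subset of the cone $\{z\ne0:z/|z|\in U_i\}$. Let $\cO$ be a compact neighbourhood of this set in the cone. Let $\zeta$ be the first time when $Z/n\notin\cO$ or $V>\beta n$, where $\beta$ is small. Put $\epsilon=(V+1)/n$. Before $\zeta$ the following hold uniformly.
\begin{itemize}
\item Peers of type $c\in\cC_i$ obtain $i$ at total rate
\[
Z_c(I+1)/R=(I+1)\,m_c\,\big(1/\nu(m)+O(\epsilon)\big).
\]
In particular, the total jump rate is $O(V+1)$.
\item By (C4), the rates of each of the other $V$ peers are within $O(\epsilon)$ of those of a test peer in $m$.
\item A jump moves $m$ by $O(1/n)$. The resulting change of coefficients alters $\Phi$, $\Psi$, $\Xi$ and $\kappa(m)m\Phi$ by $O(\epsilon)$. In particular, these functions have bounded jumps.
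\end{itemize}
For a test peer outside $\cC_i$, the function $c\mapsto h_c$ has drift $-1$ and $c\mapsto\varphi^c$ has drift zero. Hence, up to errors $O(\epsilon(V+1))$,
\begin{equation}\label{drifts}
\begin{aligned}
L\Phi&=-I+(I+1)r(m)=1-\frac{I+1}{\nu(m)\kappa(m)},\\
L\Psi&=-J+O(1),\\
L\Xi&=\lambda\varphi(m)-\frac{I+1}{\nu(m)}\,m .
\end{aligned}
\end{equation}

On $\cO$, $r$ is bounded away from one and $V\le\Phi+\Psi\le CV$. So if $\beta$ is small enough, $L(\Phi+\Psi)\le C-\gamma(\Phi+\Psi)$. By Lemma \ref{mglemma}, with probability $1-O(n^{-1/3})$ we have for all $t\le\zeta\wedge nt_1$
\begin{equation}\label{Vbound}
V_t\le C(\delta ne^{-\gamma t}+n^{2/3}),\qquad\int_0^t(V_u+1)\D u\le Cn .
\end{equation}

Next consider $\hat Z=\Xi-\kappa(m)m\Phi=Z+O(V)$. The terms containing $I$ in (\ref{drifts}) cancel, and
\[
L\hat Z=\lambda\varphi(m)-\kappa(m)m+O(\epsilon(V+1)).
\]
By (\ref{Vbound}), the error integrates to $O(\delta n+n^{2/3})$. Apply Lemma \ref{mglemma} to the components of $\hat Z$. With probability $1-O(n^{-1/3})$, for $t\le\zeta\wedge nt_1$,
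\[
Z_t=Z_0+\int_0^t\big(\lambda\varphi(m_u)-\kappa(m_u)m_u\big)\D u+O(\delta n+n^{2/3}).
\]
The vector field of (\ref{fluid}) is Lipschitz on $\cO$. Gronwall's inequality therefore gives $|Z_t/n-z(t/n)|\le C(\delta+n^{-1/3})$ for these $t$. For small $\delta_0$ and large $n$, this bound and (\ref{Vbound}) rule out $\zeta\le nt_1$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $m\in U_i$ and solve (\ref{fluid}) from $z(0)=m$. If the urn leaves $U_i$ in finite time, Lemma \ref{urnlemma} and (\ref{size}) show that $|z|\to0$ as it does so. If it stays in $U_i$, then $\inf|z|=0$ by (\ref{size}), because $\lambda<\lambda_*$. In either case the solution exists up to a time $t_1$ with $|z(t_1)|\le1/(4K)$.

Start from a large state with $|s|=n$ and $s/n$ near $m$, and put $\theta=nt_1$. By Lemma \ref{slow}, $N_\theta\le n/(3K)$ with probability $1-O(n^{-1/3})$. Also $\E N_\theta^2=O(n^2)$, since $N$ grows only by arrivals. By the Cauchy--Schwarz inequality,
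\[
\E_sM(S_\theta)\le n/3+o(n)\le M(s)-\theta/(2t_1).
\]
For $m\notin\bigcup_iU_i$ we use the time $\theta$ of Lemma \ref{fast}, which has $\E_s\theta\le k/\lambda$.

Finitely many of these neighbourhoods cover the compact set $\Delta$. So there are $n_0$ and $\gamma$ such that every state with $N\ge n_0$ has a stopping time $\theta$ with
\[
\E_sM(S_\theta)\le M(s)-\gamma\,\E_s\theta .
\]
Iterate these stopping times until one of them ends in $F=\{N<n_0\}$. Summing the inequalities shows that the mean total duration is at most $M(s)/\gamma$. Each step contains a jump or has length bounded below, so infinitely many steps would take infinite time. Hence $F$ is reached in mean time at most $K|s|/\gamma$.

From the finite set $F$, the system empties within unit time with probability bounded below, and the mean of $M$ after unit time is bounded. Repeated trials give $\sup_F\E_s\sigma<\infty$. This proves (a).

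(b) Some urn trajectory stays in $U_i$ and has upper average of $\kappa_i$ less than $\lambda$. By (\ref{size}), the corresponding $|z|$ tends to infinity, so $z(t)$ exists for all $t\ge0$. Take states with $|s|=n\to\infty$ and $s/n\to z(0)$. For each $t_1$, Lemma \ref{slow} shows that $\sigma>nt_1$ with probability tending to one.

(c) Choose $\eta>0$ and a closed ball $\cK\subset\Delta_i$ of radius $\rho$ about $m^*$, so small that urn trajectories from $\cK$ stay in $\{\kappa_i\le\lambda-\eta\}$ and converge uniformly to $m^*$. The solutions of (\ref{fluid}) from $\cK$ satisfy $1+\eta t\le|z(t)|\le1+\lambda t$, and so $u\ge\log(1+\lambda t)$. Fix $t_1$ such that all of them have $|z(t_1)|\ge3$ and $|m(t_1)-m^*|\le\rho/2$.

Call a state good if $s/N$ is within $\delta$ of $\cK$, where $\delta$ is small. Start from a good state of large size $n$. By Lemma \ref{slow}, with probability at least $1-Cn^{-1/3}$ the system does not empty by time $nt_1$, and at that time $N\ge2n$, $Z/|Z|\in\cK$ and $V=O(n^{2/3})$. This state is again good. So the system never empties with probability at least $1-C\sum_{k\ge0}(2^kn)^{-1/3}$, which is positive for large $n$. Arbitrarily large good states are reachable, because $m^*$ is accessible.

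(d) Every trajectory that stays in $U_i$ converges to $m^i$. By Lemma \ref{urnlemma}, its average in (\ref{threshold}) is $\kappa_i(m^i)$, possibly infinite. If $\kappa_i(m^i)<\infty$, then $m^i$ is an asymptotically stable rest point in $U_i$. Now apply (a) and (c).
\end{proof}

For rules that look at the swarm, the urn can be non-linear. The following criterion avoids solving it. For $m\in\Delta_i$, let $\ell(m)=\sum_cm_c(K-1-|H_c|)$ be the mean number of missing chunks other than $i$, and let $e(m)$ be the mass of the empty types.

\begin{proposition}\label{onemore}
If $\ell(\varphi_i(m))+e(\varphi_i(m))\ge1$ for all $i$ and all $m\in U_i$, the committed protocol is stable for every $\lambda$. This holds in particular if, in every $m\in U_i$, a newly arrived test peer wants only chunk $i$ with probability at least $1/K$.
\end{proposition}
\begin{proof}
A test peer downloads at rate at most $(1-e)/\nu$, so $r_i\ge\ell/(1-e)$. On $U_i$ we have $1-e\ge a_j>1/2$ for $j\ne i$. Hence $0<1/\kappa_i\le2f$, where $f=1-e-\ell$. The function $f$ is affine, and along the urn $\D f/\D u=f(\varphi_i(m))-f\le-f$. Thus $\kappa_i\to\infty$ on every trajectory that stays in $U_i$, and $\lambda_*=\infty$. For the last claim, an empty type has $\ell+e=K$.
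\end{proof}

\subsection{Random Order systems}\label{ordersec}

Fix any probability distribution on the partial orders of $[K]$. Each arriving peer independently draws an order $\prec$. It always wants the minimal elements of the set of chunks that it lacks, and chooses uniformly among the wanted chunks on offer.

A peer waits for $i$ exactly when it lacks the set $\{j:i\preceq j\}$ and nothing else. So $\cC_i$ has one type for each possible order. Let $m^i\in\Delta_i$ give each of these types the probability of its order. Write $\nu_i=\nu(m^i)$ and $r_i=r_i(m^i)$, with $r_i=\infty$ if $m^i\notin\Delta_i^+$. With full contacts, $\nu_i=1$.

\begin{proposition}\label{orders}
A Random Order system is stable if $\lambda<\lambda_*$ and transient if $\lambda>\lambda_*$, where
\[
\lambda_*=\min_{i:\,r_i<1}\frac1{\nu_i(1-r_i)},\qquad\min\emptyset=\infty .
\]
In particular, it is stable for every $\lambda$ if and only if $r_i\ge1$ for all $i$. If the orders are total and $p_{ij}$ is the probability that $i\prec j$, then
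\[
r_i=\sum_{j\ne i}\frac{p_{ij}}{p_{ji}} .
\]
\end{proposition}
\begin{proof}
The final type of a new test peer is determined by its order, so $\varphi_i\equiv m^i$. Any finite collection of types can be produced by arrivals and downloads from the seed, so $m^i$ is accessible. Apply Theorem \ref{main}(d). For total orders, $a_j(m^i)=p_{ji}$. A peer who has just received $i$ lacks $j$ with probability $p_{ij}$, and then spends mean time $\nu_i/p_{ji}$ searching for it.
\end{proof}

The trivial order gives $r_i=0$ and $\lambda_*=1$, the threshold of the missing piece syndrome \cite{NRE,HZ}. As another example, let peers download in the natural order, except that they swap the last two chunks with probability $p\le1/2$. With full contacts, $\lambda_*=(1-p)/(1-2p)$. One fair coin toss per peer thus makes sequential download stable for every $\lambda$.

\subsection{Deterministic First and Last Chunk systems}\label{dfcsec}

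Each arriving peer picks chunk $j$ with probability $q_j$. In the First Chunk system it must download $j$ first, and in the Last Chunk system it must download $j$ last. There are no other constraints, so both are Random Order systems. The system of \cite[Section 3.2]{NRE} has $K=2$, uniform $q$ and restricted contacts.

\begin{proposition}\label{dfc}
Let $K\ge2$, with either contact convention. The First Chunk system is stable for every $\lambda$ if and only if $q$ is uniform on $[K]$. The Last Chunk system is stable for every $\lambda$ if and only if $q$ is uniform on a set of at least two chunks.
\end{proposition}
\begin{proof}
In the First Chunk system, $m^i$ has mass $q_i$ on empty peers and the rest on peers lacking only $i$. Thus $r_i=(K-1)q_i/(1-q_i)$, which is at least one exactly when $q_i\ge1/K$.

In the Last Chunk system, a peer who picked $j\ne i$ and waits for $i$ lacks just $i$ and $j$. Thus $a_j(m^i)=1-q_j$, and
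\[
r_i=\sum_{j\ne i}\frac{q_j}{1-q_j}.
\]
Let $q_i$ be maximal. If $q_i=1$, then $r_i=0$. Otherwise $r_i\le\sum_{j\ne i}q_j/(1-q_i)=1$, with equality only if $q$ is uniform on its support. Conversely, if $q$ is uniform on $k\ge2$ chunks, every $r_i$ equals $1$ or $k/(k-1)$.
\end{proof}

The two-chunk case shows why the large system limit misleads. Let $X$ and $Y$ count the peers holding chunk 1 and chunk 2. Let $A$ and $B$ count the empty peers waiting for chunk 1 and chunk 2. With uniform $q$, the imbalance $D=A+X-B-Y$ has drift
\[
LD=\frac{Y(X+1)-X(Y+1)}{R}=\frac{Y-X}{R}.
\]
This restoring drift comes from the seed. It is bounded by one, so it vanishes in the limit, where $D$ is conserved and an open set of trajectories is unbounded \cite[Proposition 3.3]{NRE}. The Markov process is nevertheless stable for every $\lambda$. So stability of the large system limit is not necessary.

\subsection{Delayed Friedman system}\label{dfsec}

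A \emph{Friedman peer} looks at one random visible node on arrival. It picks uniformly a chunk which that node lacks, or any chunk if the node is the seed, and downloads this chunk first. After that it is \emph{greedy}: it wants every missing chunk and chooses uniformly among those on offer. In the Delayed Friedman system, all peers are Friedman peers.

\begin{proposition}\label{df}
The Delayed Friedman system is stable for all $K\ge2$ and all $\lambda$, with either contact convention. More generally, let each newcomer be a Friedman peer with probability $q$ and greedy otherwise. With restricted contacts, this system is stable if $\lambda(1-Kq)<1$ and transient if $\lambda(1-Kq)>1$.
\end{proposition}
\begin{proof}
In a population from $\Delta_i^+$ every peer lacks $i$, so a Friedman peer picks $i$ with probability at least $1/K$. Proposition \ref{onemore} gives the first claim.

For the second, $\cC_i$ consists of one empty type and the type lacking only $i$. Only the latter is visible, so $\varphi_i$ is the constant with empty mass $q$. It is accessible through contacts with the seed. For $q<1$ it has $\nu=1-q$ and $\tau_i=(K-1)q$. Hence $1/\kappa_i=(1-Kq)^+$ there, which is also true for $q=1$. Apply Theorem \ref{main}(d).
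\end{proof}

For $K=2$, $q=1$ and restricted contacts, the large system limit is
\begin{equation}\label{dfode}
\dot a=\frac{\lambda y-ax}{x+y},\quad\dot b=\frac{\lambda x-by}{x+y},\quad
\dot x=\frac{(a-y)x}{x+y},\quad\dot y=\frac{(b-x)y}{x+y}.
\end{equation}
Its local stability was proved in \cite{NRE} by a centre manifold computation. It has the following global Lyapunov function.

\begin{proposition}\label{dfglobal}
The system (\ref{dfode}) is globally asymptotically stable, with equilibrium $(\lambda,\lambda,\lambda,\lambda)$.
\end{proposition}
\begin{proof}
By scaling, take $\lambda=1$. Put
\[
\rho=x+y,\quad p=\frac x\rho,\quad d=a+x-b-y,\quad g=\frac{xy}\rho,\quad
v=\dot\rho=p(a+x)+(1-p)(b+y)-\rho .
\]
We have $\dot a+\dot x=(1-p)(1-x)$ and $\dot b+\dot y=p(1-y)$. Differentiation gives
\[
\dot d=1-2p,\qquad\dot p=\frac{p(1-p)d}{\rho},\qquad
\dot v=-v+g\Big(\frac{d^2}{\rho^2}+\frac2\rho-1\Big),
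\]
\[
\frac{\dot g}{g}=\frac{(1-2p)d+v}{\rho}=\frac{a+b-v}{\rho}-1 .
\]
Define
\[
G=\frac{d^2}{2\rho}+\frac{v^2}{4g}+\frac\rho2-\log g .
\]
Use the first expression for $\dot g/g$ in the last term and the second in the term $v^2/(4g)$. All terms not containing $v^2$ cancel, and
\[
\dot G=-\frac{v^2}{4g}\Big(1+\frac{a+b-v}{\rho}\Big)\le-\frac{v^2}{4g},
\]
because $v=(ax+by-2xy)/\rho\le a+b$.

Since $g\le\rho/4$, an upper bound on $G$ bounds $\rho$, $|d|$ and $|v|$ from above and $g$ from below. Moreover $x,y\ge g$, $a=y+v+(1-p)d$ and $b=x+v-pd$. So each trajectory stays in a compact subset of $\{a,b\ge0,\ x,y>0\}$. By LaSalle's invariance principle, $v\equiv0$ on every trajectory in its limit set. On such a trajectory $\rho$ is constant, and $\dot v=0$ gives $d^2=\rho(\rho-2)$. Then $d$ is constant, so $p\equiv1/2$, so $d=0$ and $\rho=2$. This is the point $(1,1,1,1)$.
\end{proof}

\subsection{Delayed Friedman system with slow newcomers}\label{slowsec}

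We now give up equal contact rates. Take $K=2$ and restricted contacts, and let empty peers search at rate $\mu>0$. A small $\mu$ is natural when peers with nothing to trade are served reluctantly. With $R=X+Y+1$, the transition rates are
\[
\xrightarrow{\ \lambda(Y+1/2)/R\ }A\xrightarrow{\ \mu A(X+1)/R\ }X\xrightarrow{\ X(Y+1)/R\ }
\]
\[
\xrightarrow{\ \lambda(X+1/2)/R\ }B\xrightarrow{\ \mu B(Y+1)/R\ }Y\xrightarrow{\ Y(X+1)/R\ }
\]

\begin{proposition}\label{osc}
Let $\mu<1/2$. For all sufficiently large $\lambda$, $N_t\to\infty$ almost surely. Yet $\liminf X_t\le2\lambda$ and $\liminf Y_t\le2\lambda$ almost surely, so neither of the chunk frequencies $(X+1)/R$ and $(Y+1)/R$ tends to zero.
\end{proposition}
\begin{proof}
Take $\lambda\ge1$. Put $Q=B+Y$ and $D=A+X-Q$. Then
\begin{equation}\label{QD}
LD=(\lambda+1)\frac{Y-X}{R},\qquad LQ\le-(Y-\lambda)\frac{X+1}{R}.
\end{equation}
In particular $LQ\le-1/4$ when $Y\ge2\lambda$. So $\{Y<2\lambda\}$ is reached from every state. By symmetry the same holds for $X$, which proves the second claim.

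Choose $\eta,r\in(0,1)$ with $\mu(2+\eta)<r$. Let $\delta<\eta/5$ be small, and define $\epsilon$ by $\delta=(4/\mu+3)\epsilon$. Start with $Y=n$ and $A+B+X\le\delta n$. We show that the process reaches the mirror image of such a state, with $n$ increased by a fixed factor.

Apply Lemma \ref{mglemma} on $[0,6n]$ to $A,B,X,Y$ and to $f=\sum_{k=1}^X1/k$. We work on the resulting event, of probability $1-O(n^{-1/3})$. On it $N=O(n)$. Let $\zeta$ be the first time when $Y\le\epsilon n$.

$1^{\mathrm o}$. We claim that $\zeta>t_0=(2+\eta)n/\lambda$. While $\mu A\le rY$,
\[
LX\le1-(1-r)\frac{XY}{R},\qquad LY\ge-1-\frac{XY}{R},
\]
so $Y-X/(1-r)$ has drift at least $-2/(1-r)$. Also $LA\le\lambda$. Hence, up to and including the earlier of $t_0$ and the first time when $\mu A>rY$,
\[
Y\ge\Big(1-\frac{\delta+6/\lambda}{1-r}\Big)n-o(n),\qquad A\le(2+\eta+\delta)n+o(n).
\]
For large $\lambda$ and small $\delta$, these bounds imply $\mu A<rY$ and $Y>n/2$. So they hold up to $t_0$, and the claim follows.

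$2^{\mathrm o}$. Before $\zeta$ we have $LQ\le-1/4$, so $\zeta<5n$. We also have $LQ\le-\frac12\epsilon n(X+1)/R$, so $\int_0^\zeta(X+1)/R\D t=O(1)$. Since $(Y-X)/R=1-(2X+1)/R$, equation (\ref{QD}) and point $1^{\mathrm o}$ give
\[
D_\zeta=D_0+(\lambda+1)\zeta+o(n)\ge(1+\eta-\delta)n-o(n).
\]
Furthermore $LB\le\lambda-\gamma B$ before $\zeta$. Thus $B_\zeta=o(n)$ and $Q_\zeta\le\epsilon n+o(n)$.

$3^{\mathrm o}$. We always have $LQ\le\lambda$ and $LD\ge-2\lambda$. So throughout $[\zeta,\zeta+\epsilon n/\lambda]$,
\[
Q+1\le3\epsilon n,\qquad D\ge(1+\eta-\delta-3\epsilon)n .
\]
Suppose that $\mu A\ge4\epsilon n$ on this whole interval. Then $Lf\ge(\mu A-Y-1)/R\ge\gamma$, so $f$ grows linearly in $n$. This is impossible, as $f=O(\log n)$. At the first time in the interval when $\mu A<4\epsilon n$,
\[
A+B+Y\le\delta n,\qquad X\ge D-A\ge(1+\eta-2\delta)n\ge(1+\eta/2)n .
\]
This is the required mirror image, and the system has not emptied on the way.

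The probabilities of failure in successive rounds sum to $O(n^{-1/3})$. So for large $n$ the system never empties with positive probability. It is irreducible on $\Nat^4$, hence transient, and $N_t\to\infty$.
\end{proof}

\subsection{Friedman Exit system}\label{exitsec}

Our last system is not committed. It shows that stability of the large system limit is not sufficient either. There are two chunks, and the seed shows a random one when sampled. A sample therefore shows chunk 1 with probability $p=(X+\frac12)/(X+Y+1)$. A newcomer copies the chunk shown by one sample, as in the Plain Random Contact system of \cite{NRE}. It then takes three independent samples at rate 1, and completes if exactly one shows the chunk it lacks. This is the Enforced Friedman rule of \cite{NRE}, moved from the entrance to the exit. The rates are
\[
\xrightarrow{\ \lambda p\ }X\xrightarrow{\ 3Xp^2(1-p)\ }\qquad\qquad
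\xrightarrow{\ \lambda(1-p)\ }Y\xrightarrow{\ 3Yp(1-p)^2\ }
\]

\begin{proposition}\label{exit}
The large system limit of the Friedman Exit system is globally asymptotically stable, but the Markov process is not stable for any $\lambda\ge3$.
\end{proposition}
\begin{proof}
In the limit, $p=x/\rho$ with $\rho=x+y$, and
\[
\frac{\D}{\D t}\log\frac p{1-p}=3p(1-p)(1-2p),\qquad
\dot\rho=\lambda-3p(1-p)\big(p^2+(1-p)^2\big)\rho .
\]
Hence $p\to1/2$, and then $\rho\to8\lambda/3$.

For the Markov process, let $F=Y\,1_{\{X=0\}}$. When $F>0$ we have $p=1/(2Y+2)$, and
\[
LF=\lambda(1-p)-\lambda pY-3Yp(1-p)^2\ge\frac{\lambda-3}2\ge0 .
\]
Start with $F_0>0$, and let $\theta\le\sigma$ be the first time when $F=0$. Suppose $\E\theta<\infty$. Then the number of arrivals up to $\theta$ is integrable, and so the submartingale $F_{t\wedge\theta}$ has an integrable bound. This gives $0=\E F_\theta\ge F_0$, a contradiction. Hence $\E\sigma=\infty$.
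\end{proof}

\section{Concluding remarks}\label{conclsec}

For committed peers with equal contact rates, stability can be established by following one test peer through a crowd that lacks one chunk. No information on rarity is needed to carry every arrival rate. For Random Order systems, the exact requirement is that a peer who receives the rare chunk passes it on at least once on average. The uniform First and Last Chunk rules meet this requirement with equality. The seed then tips the balance, and the large system limit discards the seed.

Several questions remain. We have not treated $\lambda=\lambda_*$. For a non-linear urn, the infimum in (\ref{threshold}) may come from a trajectory that is not an accessible stable rest point. Theorem \ref{main} then locates the end of linear emptying times, but it does not decide positive recurrence just above $\lambda_*$. Our constants depend on $\lambda$, so we make no claim about sojourn times as $\lambda\to\infty$. Finally, Proposition \ref{osc} shows that a theory for unequal contact rates must also follow the passage from one rare chunk to the next.

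\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{mglemma}]
Each peer causes at most $K+1$ jumps, so the mean number of jumps by time $nt_1$ is $O(n)$. The martingale $\xi_t=f(S_t)-f(S_0)-\int_0^tLf(S_u)\D u$, stopped at $\zeta\wedge nt_1$, therefore has variance $O(n)$. Doob's inequality gives the first claim.

On that event, $w_t=f(S_t)-\xi_t$ is absolutely continuous, with $w_0=f(S_0)$ and $\dot w\le C+\gamma n^{2/3}-\gamma w$. Hence
\[
f(S_t)\le f(S_0)e^{-\gamma t}+C/\gamma+2n^{2/3}.
\]
Integrating $Lf\le C-\gamma f$ and using $f(S_t)\ge0$ gives $\gamma\int_0^tf(S_u)\D u\le f(S_0)+Ct+n^{2/3}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} A. Agazzi and J. C. Mattingly. Seemingly stable chemical kinetics can be stable, marginally stable, or unstable. arXiv:1810.06547.

\bibitem{AC} D. F. Anderson and D. Cappelletti. Discrepancies between extinction events and boundary equilibria in reaction networks. arXiv:1809.04613.

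\bibitem{BW} O. Bilgen and A. B. Wagner. A new stable peer-to-peer protocol with non-persistent peers. arXiv:1708.09087.

\bibitem{HZ} B. Hajek and J. Zhu. The missing piece syndrome in peer-to-peer communication. \emph{Stochastic Systems} 1(2):246--273, 2011.

\bibitem{KMS} N. Khan, M. Moharrami and V. Subramanian. Rarest-first with probabilistic-mode-suppression. arXiv:2211.00213.

\bibitem{Kus} H. J. Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.

\bibitem{LRS} L. Leskel\"a, P. Robert and F. Simatos. Interacting branching processes and linear file-sharing networks. \emph{Advances in Applied Probability} 42(3):834--854, 2010.

\bibitem{MV} L. Massouli\'e and M. Vojnovi\'c. Coupon replication systems. In \emph{Proc. ACM SIGMETRICS}, 2005.

\bibitem{MT} S. P. Meyn and R. L. Tweedie. State-dependent criteria for convergence of Markov chains. \emph{Annals of Applied Probability} 4:149--168, 1994.

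\bibitem{NPR} I. Norros, B. Prabhu and H. Reittu. Flash crowd in a file sharing system based on random encounters. In \emph{Proc. Inter-Perf}, 2006.

\bibitem{NRE} I. Norros, H. Reittu and T. Eirola. On the stability of two-chunk file-sharing systems. \emph{Queueing Systems} 67:183--206, 2011. Statements and numbering are cited from arXiv:0910.5577.

\bibitem{OAN} B. O\u{g}uz, V. Anantharam and I. Norros. Stable, scalable, decentralized P2P file sharing with non-altruistic peers. arXiv:1107.3166.

\bibitem{Pem} R. Pemantle. A survey of random processes with reinforcement. \emph{Probability Surveys} 4:1--79, 2007.

\bibitem{RPS} V. Reddyvari, P. Parag and S. Shakkottai. Mode-suppression: a simple, stable and scalable chunk-sharing algorithm for P2P networks. arXiv:1904.04191.

\bibitem{RS} A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Problems of Information Transmission} 28:199--220, 1992.

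\bibitem{ZH} J. Zhu and B. Hajek. Stability of a peer-to-peer communication system. arXiv:1110.2753.

\end{thebibliography}

\end{document}
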